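# Two-sided probabilistic guarantees for the order statistic uncertainty set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Gupta bound the violation probability of a robust linear constraint by half the probability of leaving their order statistic uncertainty set. We keep their assumptions of independent, continuous, symmetric and bounded coefficients, and account for cancellation between deviations of opposite sign. For every dimension $n$ and all quantile levels, we determine the worst-case violation probability within a factor of 31. For every risk level below $1/2$, we give explicit quantile levels whose protection term exceeds that of any order statistic set with the same distribution-free guarantee by at most five maximal coefficient deviations. For identically distributed, equally weighted coefficients, this lowers the certified protection term from order $n$ to order $\sqrt n$. When all order statistics have tail probability $\varepsilon$, the worst-case violation probability is $(7/8+o(1))\varepsilon$ as $\varepsilon\to0$, uniformly in $n\ge3$. We also give a finite-sample guarantee for estimated quantiles.

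*Keywords:* Robust optimization; Order statistics; Probabilistic guarantees

## 1. Introduction

A robust model replaces a random constraint with the requirement that it hold on a fixed set of scenarios. The size of this set is often chosen through a bound on the probability of violation. If the bound is loose, the decision maker gives up objective value for protection that is not needed.

Zhang & Gupta (2023) proposed an uncertainty set that restricts the order statistics of the deviations. It uses their quantiles and leads to a linear program. In this paper, we study how safe this set is and how small it can be made.

### 1.1. The robust optimization model

Consider one constraint $\sum_{j=1}^nA_jx_j\le b$. Throughout, we make the assumptions of Theorem 4.2 in Zhang & Gupta (2023): the $A_j$ are independent, continuous, and symmetrically distributed in $[a_j-\hat a_j,a_j+\hat a_j]$.

Let $Z_j=|A_j-a_j|/\hat a_j$ have distribution function $F_j$, and put $V_j=1-F_j(Z_j)$ and $c_j=\hat a_j|x_j|$. Then

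$$\sum_j(A_j-a_j)x_j=\sum_jc_j\sigma_jZ_j,$$

where the $\sigma_j$ are fair signs, the $V_j$ are uniform on $[0,1]$, and these $2n$ variables are independent.

Fix *levels* $0\le p_1\le\dots\le p_n\le1$. The order statistic uncertainty set requires the $k$th smallest $V_j$ to be at least $p_k$. Rank 1 thus refers to the most extreme deviation, and $1-p_k$ is the threshold that Zhang and Gupta place on the order statistic with index $n+1-k$. Let

$$u_{jk}=F_j^{-1}(1-p_k)=\min\{y\in[0,1]:F_j(y)\ge1-p_k\}.$$

Their robust constraint is

$$\sum_ja_jx_j+\beta(\mathbf x,\mathbf p)\le b,\qquad \beta(\mathbf x,\mathbf p)=\max_{\pi}\sum_jc_ju_{j\pi(j)},\tag{1}$$

where $\pi$ ranges over permutations. We call $\beta$ the *protection term*. The *worst-case violation probability* is

$$R(\mathbf p)=\sup\ \Pr\Big(\sum_jc_j\sigma_jZ_j>\beta(\mathbf x,\mathbf p)\Big),\tag{2}$$

with the supremum over all admissible distributions and all $\mathbf x$. Every solution of (1) is feasible with probability at least $1-R(\mathbf p)$. No larger number works for all instances, because variable bounds can fix $\mathbf x$ and (1) can be tight. We call $\mathbf p$ *$\delta$-safe* if $R(\mathbf p)\le\delta$.

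### 1.2. Existing guarantees

Let $N_k=\#\{j:V_j<p_k\}$ and

$$\kappa_m(\mathbf p)=\Pr(N_k\ge k\text{ for some }k\le m).$$

Theorem 4.2 of Zhang & Gupta (2023) states that

$$R(\mathbf p)\le\tfrac12\kappa_n(\mathbf p),\tag{3}$$

and evaluates $\kappa_n$ with the determinant of Steck (1971). Table 1 lists related guarantees.

**Table 1.** Probabilistic guarantees for a linear constraint.

| Reference | Model | Form of the guarantee |
|---|---|---|
| Bertsimas & Sim (2004) | Budget set | Tight random walk tail |
| Nemirovski & Shapiro (2006) | Bernstein approximation | Chernoff bound |
| Büsing & D'Andreagiovanni (2013) | Multi-band set | Sample-based upper bound |
| Bertsimas et al. (2021) | General convex set | Sub-Gaussian upper bound |
| Zhang & Gupta (2023) | Order statistic set | Probability of leaving the set |

The closest result that exploits cancellation is the tight bound of Bertsimas & Sim (2004); see also Dzindzalieta et al. (2012). It concerns the budget set, which corresponds to levels in $\{0,1\}$ when the budget is an integer. Fresen (2022) uses order statistics to estimate quantiles of heavy-tailed sums. Bertsimas et al. (2018) obtain finite-sample guarantees from hypothesis tests. None of these works determines (2) for general levels.

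### 1.3. The trade-off between protection and certified feasibility

Bound (3) uses symmetry only to gain a factor of $1/2$. For it to certify a risk of at most $1/4$, we need $\Pr(N_k\ge k)\le1/2$ for every $k$. This forces $p_k\le k/n$, because a binomial variable with an integer mean has that mean as a median (Kaas & Buhrman, 1980). If $F_j=F$ and $c_j=1$ for all $j$, it follows that

$$\beta\ge\sum_kF^{-1}(1-k/n)\ge n\,\mathbb EZ_1-1.\tag{4}$$

Any certificate that needs the probabilities $\Pr(N_k\ge k)$ to be small has the same limitation. Yet the sum in (2) fluctuates only on the scale $\sqrt n$. A sharp guarantee must therefore count deviations together with their signs.

### 1.4. Our contribution

We ask which quantity governs $R(\mathbf p)$, and which levels achieve a prescribed risk with the least protection. Under the assumptions of Section 1.1, our results are as follows.

1. For all $n$ and $\mathbf p$, we determine $R(\mathbf p)$ within a factor of 31 by the largest of $n$ lazy random walk tails (Theorem 2.4).
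2. We prove a second bound that contains (3) as a special case. If the first five levels are zero, it matches the lower bound with no multiplicative loss after a shift of five ranks (Theorem 2.6).
3. For a common tail probability $\varepsilon\to0$ and $n\ge3$, we find the exact leading term $7\varepsilon/8$ (Proposition 3.1).
4. For $0<\delta<1/2$, we give explicit $\delta$-safe levels that are optimal among all $\delta$-safe levels up to five ranks (Theorem 4.1). A version based on sample quantiles is valid for every sample size (Theorem 4.3).

Section 2 presents the general bounds, and Section 3 treats two special cases. Section 4 discusses the choice and estimation of the quantiles. Section 5 gives an example, and Section 6 concludes. The longer proofs are in the appendices.

## 2. The worst-case violation probability

We first reduce (2) to a question about signed counts, and then bound it from both sides.

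### 2.1. Motivation: signed counts

Define

$$D(p)=\sum_{j=1}^n\sigma_j\mathbf 1\{V_j<p\},\qquad D_k=D(p_k),\qquad X_k=D_k-(k-1).$$

Each $D(p)$ is a random walk with $n$ steps, equal to $+1$, $0$ or $-1$ with probabilities $p/2$, $1-p$ and $p/2$. Put

$$\delta_k=\Pr(D_k\ge k),\qquad\delta^*=\max_k\delta_k.$$

Our first result uses the assignment dual that underlies Theorem 2.4 of Zhang & Gupta (2023). We state it for an arbitrary table, so that it also covers estimated quantiles.

**Proposition 2.1.** *Let $1\ge u_{j1}\ge\dots\ge u_{jn}\ge0$ for each $j$, define $\beta$ as in (1), and put $I_{jk}=\mathbf 1\{Z_j>u_{jk}\}$. There are constants $w_k\ge0$ and functions $r_j=r_j(Z_j)\in[0,1]$ such that*

$$\sum_jc_j\sigma_jZ_j-\beta\le\sum_kw_k(\tilde D_k-k+1),\qquad\tilde D_k=\sum_j\sigma_jr_jI_{jk}.\tag{5}$$

For the true quantiles, $I_{jk}=\mathbf 1\{V_j<p_k\}$ almost surely, so $\tilde D_k$ is a contraction of $D_k$. The next result is a converse.

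**Proposition 2.2.** *For every $\mathbf w\ge0$, we have $R(\mathbf p)\ge\Pr(\sum_kw_kX_k>0)$.*

### 2.2. A bound for all levels

A union bound over the ranks in (5) would cost a factor of $n$. To avoid it, call a random variable $X$ *$c$-buffered* if $\mathbb E(X+\eta)_+\le c\eta$ for some $\eta>0$. This is the conditional value-at-risk criterion (Rockafellar & Uryasev, 2000). It implies $\Pr(X>0)\le c$, and it is preserved under positive linear combinations regardless of dependence.

A single $X_k$ need not be buffered at a level comparable to $\delta_k$, since $\Pr(X_k=0)$ can be far larger than $\Pr(X_k>0)$. Pairing the ranks removes this difficulty.

**Proposition 2.3.** *The ranks with $p_k>0$ can be divided into regular and steep ranks so that:*

*(a) $X_k$ is $23\delta^*$-buffered for every regular $k$;*

*(b) $X_k+X_l$ is $23\delta^*$-buffered whenever $k$ and $l$ are steep, $k\ge2$ and $l\ge k+3$.*

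Any weight vector can be decomposed into such single ranks and pairs, with a remainder on at most four ranks. This leads to our first theorem.

**Theorem 2.4.** *For every $n$ and every vector of levels,*

$$\delta^*\le R(\mathbf p)\le31\,\delta^*.$$

*The constant 31 cannot be replaced by a number smaller than 3.*

### 2.3. A bound without a multiplicative constant

For $0<\delta<1/2$, let $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. For a bounded random variable $W$, put

$$\Lambda_W(s)=\log\mathbb Ee^{sW},\qquad T(W)=\inf_{s>0}\frac{\Lambda_W(s)+z^2/2}{s}.$$

This is an entropic value-at-risk (Nemirovski & Shapiro, 2006; Ahmadi-Javid, 2012). It is positively homogeneous, it is subadditive by Hölder's inequality, and $\mathbb EW\le T(W)\le\operatorname{ess\,sup}W$.

We need the following auxiliary estimate, which is not among our claimed contributions. It follows the normal comparison method of Alfers & Dinges (1984), Zubkov & Serov (2013) and Harremoës (2016). Related estimates for moderate deviations appear in Talagrand (1995) and Fan et al. (2012). We prove it in the form that we use.

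**Proposition 2.5.** *Let $Y_1,\dots,Y_n\in[-1,1]$ be independent, with sum $S$. Let $S_j=S+Y_j'$, where $Y_j'$ is an independent copy of $Y_j$.*

*(a) If $x\ge\max_jT(S_j)+2$, then $\Pr(S>x)\le\delta$.*

*(b) If $x<\min_jT(S_j)-3$, then $\Pr(S>x)>\delta$.*

Define

$$L_p(s)=(n+1)\log\big(1+p(\cosh s-1)\big),\qquad\gamma_k(p)=1-\Phi\Big(\sqrt{2\sup_{s\ge0}\{s(k-3)-L_p(s)\}}\Big).$$

**Theorem 2.6.** *For every vector of levels and every $m\in\{0,\dots,n\}$,*

$$R(\mathbf p)\le\min\big\{\tfrac12\kappa_m(\mathbf p),\ \kappa_m(\mathbf p/2)\big\}+\max_{m<k\le n}\gamma_k(p_k),\tag{6}$$

*where an empty maximum is zero. Moreover, for $6\le k\le n$ and $p\in[0,1]$,*

$$\gamma_k(p)\le\Pr(D(p)\ge k-5).\tag{7}$$

The choice $m=n$ implies (3), so the best choice of $m$ is never worse than the bound of Zhang and Gupta. Each $\kappa_m$ is again given by Steck's determinant, after replacing $p_k$ with $p_m$ for $k>m$.

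## 3. Special cases

### 3.1. Special case: sets that allow several extreme deviations

Suppose that $p_1=\dots=p_m=0$ with $5\le m<n$. Theorems 2.4 and 2.6 give

$$\max_{k>m}\Pr(D_k\ge k)\le R(\mathbf p)\le\max_{k>m}\Pr(D_k\ge k-5).\tag{8}$$

The two sides differ by at most $3/(m-3)$. Indeed, given $N_k$, the variable $D_k$ is a simple random walk. Its mass at $i\ge0$ is at most $1/(i+1)$, and at most three of its atoms lie in $\{k-5,\dots,k-1\}$.

Taking $p_k=1$ for all $k>m$ gives the budget set. In that case, the bound of Bertsimas & Sim (2004) is sharper by a few ranks. Inequality (8) extends a guarantee of their type to arbitrary intermediate levels.

### 3.2. Special case: a common tail probability

Zhang and Gupta recommend choosing the levels so that $\Pr(N_k\ge k)=\varepsilon$ for every $k$. Denote these levels by $\mathbf p(\varepsilon)$.

**Proposition 3.1.** *We have*

$$\lim_{\varepsilon\to0}\ \sup_{n\ge3}\ \Big|\frac{R(\mathbf p(\varepsilon))}{\varepsilon}-\frac78\Big|=0.$$

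*For fixed $n$, bound (3) equals $(n/2+o(1))\varepsilon$.*

Thus (3) overstates small risks by the factor $4n/7$. The constant $7/8=1/2+1/4+1/8$ comes from the three most extreme ranks.

## 4. Further analysis

In this section, we choose the levels for a target risk and then estimate the quantiles from data.

### 4.1. Nearly optimal levels

Fix $0<\delta<1/2$ and $z=\Phi^{-1}(1-\delta)$. Set $p_k^\delta=0$ for $k\le3$. For $4\le k\le n$, set

$$p_k^\delta=\min\left\{1,\ \max_{s>0}\frac{\exp\big\{\big(s(k-3)-z^2/2\big)/(n+1)\big\}-1}{\cosh s-1}\right\}.\tag{9}$$

**Theorem 4.1.** *The levels $\mathbf p^\delta$ are $\delta$-safe. If $\mathbf p$ is any $\delta$-safe vector of levels, then $p_{k-5}\le p_k^\delta$ for $6\le k\le n$. Consequently, for all admissible distributions and all $\mathbf x$,*

$$\beta(\mathbf x,\mathbf p^\delta)\le\beta(\mathbf x,\mathbf p)+5\max_j\hat a_j|x_j|.$$

The additive loss depends on neither $n$ nor $\delta$. These levels also shrink the linear program, which has $n^2$ constraints linking coefficients to ranks in Zhang & Gupta (2023).

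**Corollary 4.2.** *With the levels $\mathbf p^\delta$, at most $n(z\sqrt{n+1}+3)$ linking constraints are needed.*

To see this, note that $\log\cosh s\le s^2/2$. Hence $p_k^\delta=1$ and $u_{jk}=0$ for $k\ge z\sqrt{n+1}+3$. The protection term is a maximum weight matching to the remaining ranks, and its dual has one constraint for each pair of a coefficient and a remaining rank.

### 4.2. Estimating the quantiles

Bound (3) assumes known quantiles. Suppose instead that we have $N$ independent observations of $(Z_1,\dots,Z_n)$. Let $Z_j^{[i]}$ be the $i$th largest observation of $Z_j$, with $Z_j^{[0]}=1$ and $Z_j^{[N+1]}=0$. For $0<\alpha<1$, let $\eta>0$ solve

$$n\big(\eta-\log(1+\eta)\big)=\log(1/\alpha).$$

For $1\le k\le n$, define

$$i_k=\begin{cases}\big\lfloor(N+1)p_{k-1}^\delta/(1+\eta)\big\rfloor,&p_{k-1}^\delta<1,\\ N+1,&p_{k-1}^\delta=1.\end{cases}$$

**Theorem 4.3.** *Let $N\ge1$, and use $u_{jk}=Z_j^{[i_k]}$ in (1). With probability at least $1-\alpha$ over the sample, every solution of (1) has violation probability at most $\delta$.*

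The solution may depend on the sample. For fixed $\alpha$, we have $\eta\sim\sqrt{2\log(1/\alpha)/n}$, so the correction does not depend on $N$ and decreases with the dimension.

## 5. An example

Let $F_j=F$ and $c_j=1$ for all $j$. Then

$$\beta(\mathbf x,\mathbf p)=\int_0^1\#\{k:p_k<1-F(y)\}\,dy.$$

Fix $\delta$ and $p\in(0,1]$, and let $n\to\infty$. By (G.1) below, the number of ranks with $p_k^\delta<p$ is within a constant of $\inf_{s>0}(L_p(s)+z^2/2)/s$. This infimum is at most $z\sqrt{n+1}$. By Proposition 2.5 and the central limit theorem, it equals $(z\sqrt p+o(1))\sqrt n$. Dominated convergence gives

$$\beta(\mathbf x,\mathbf p^\delta)=\Big(z\int_0^1\sqrt{1-F(y)}\,dy+o(1)\Big)\sqrt n.$$

By Theorem 4.1, no $\delta$-safe levels have a smaller leading constant. Table 2 evaluates this expression and the standard alternatives for uniform deviations. The comparison with the Bernstein approximation depends on $F$.

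**Table 2.** Protection term for uniform $Z_j$, $c_j=1$ and $\delta=0.05$. The last four rows give leading terms as $n\to\infty$.

| Method | Protection term |
|---|---|
| Order statistic set certified by (3) | at least $n/2-1$ |
| Budget set with the tight bound | $z\sqrt n\approx1.645\sqrt n$ |
| Bernstein approximation | $\sqrt{2n\log(1/\delta)/3}\approx1.413\sqrt n$ |
| Order statistic set with levels (9) | $\tfrac23z\sqrt n\approx1.097\sqrt n$ |
| Exact chance constraint | $z\sqrt{n/3}\approx0.950\sqrt n$ |

## 6. Conclusion

For independent, continuous, symmetric and bounded coefficients, the risk of the order statistic uncertainty set is governed by its signed counts. They determine the worst-case violation probability within a universal factor and identify the least conservative levels within five ranks. We have not found the best constants in these two statements, and we do not claim that 31 or five is optimal. Our guarantees do not cover correlated coefficients.

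## Appendix A. Proofs of Propositions 2.1 and 2.2

**Proposition 2.1.** By assignment duality, $\beta$ is the minimum of $\sum_j\theta_j+\sum_k\phi_k$ subject to $\theta_j+\phi_k\ge c_ju_{jk}$. At an optimum,

$$\phi_k=\max_j(c_ju_{jk}-\theta_j),$$

so $\phi_k$ is nonincreasing in $k$. Adding a constant to $\boldsymbol\theta$ and subtracting it from $\boldsymbol\phi$, we may assume that $\phi_n=0$. Then $\theta_j\ge0$.

Define $\phi_0$ by the same formula with $u_{j0}=1$, and let $w_k=\phi_{k-1}-\phi_k\ge0$. Then

$$\beta=\sum_j\theta_j+\sum_kw_k(k-1).$$

Put $\psi_j=\sum_kw_kI_{jk}$. If $i\in\{0,\dots,n\}$ is the largest index with $Z_j\le u_{ji}$, then $\psi_j=\phi_i\ge c_jZ_j-\theta_j$. Choose $r_j\in[0,1]$ with $r_j\psi_j=\min\{c_jZ_j,\psi_j\}$. We obtain $0\le c_jZ_j-r_j\psi_j\le\theta_j$, and hence

$$c_j\sigma_jZ_j\le\theta_j+\sigma_jr_j\psi_j.$$

Summing over $j$ proves (5). □

**Proposition 2.2.** A rank with $p_k=0$ has $X_k\le0$, so we may set its weight to zero. If no weight remains, there is nothing to prove. Otherwise, normalize so that $\sum_kw_k=1$. For small $\eta>0$, the function

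$$g(v)=\eta(1-v)+(1-\eta)\sum_kw_k\min\{1,(p_k-v)_+/\eta\}$$

is continuous and strictly decreasing from 1 to 0 on $[0,1]$. Take $Z_j=g(V_j)$ and $c_j=1$. Then

$$\beta=\sum_ig(p_i)\le n\eta+\sum_kw_k(k-1).$$

As $\eta\to0$, we have $\sum_j\sigma_jZ_j\to\sum_kw_kD_k$ almost surely. Fatou's lemma completes the proof. □

## Appendix B. Proof of Proposition 2.3

**Step 1: a tail envelope.** Fix $k$ with $p=p_k>0$, and let $G(i)=\Pr(D_k\ge i)$. We show that $m\mapsto G(k+2m)$ is log-concave, using the classical Hermite–Biehler argument. Consider

$$f(\zeta)=(1+\zeta)\big(p/2+(1-p)\zeta+p\zeta^2/2\big)^n.$$

All roots of this real polynomial lie in the closed left half-plane, and one of them is $-1$. Therefore $|f(\zeta)|>|f(-\zeta)|$ when $\operatorname{Re}\zeta>0$. It follows that $f(\zeta)\pm f(-\zeta)$ can vanish only on the imaginary axis.

The even-indexed coefficients of $f$ thus form a real-rooted polynomial, and so do the odd-indexed ones. By Newton's inequalities, both sequences are log-concave with no internal zeros. One of them is $\Pr(D_k\in\{k+2m,k+2m+1\})$. Tail sums preserve log-concavity, which proves the claim.

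Let $\lambda_k=G(k)/G(k-2)\in(0,1)$. Log-concavity gives $G(k+2m)\le\delta_k\lambda_k^m$ for every integer $m$. Hence $\Pr(X_k>y)\le\delta_k\lambda_k^{\lfloor y/2\rfloor}$ for all real $y$. Integrating over $y\ge-2m$ yields

$$\mathbb E(X_k+2m)_+\le\frac{2\delta_k\lambda_k^{-m}}{1-\lambda_k},\qquad m=0,1,2,\dots\tag{B.1}$$

The use of a geometric envelope for a log-concave tail is standard; see Bentkus (2004).

**Step 2: regular ranks.** Call $k$ regular if $\lambda_k\ge1/20$, and steep otherwise. By (B.1), part (a) follows if some $m\ge1$ satisfies $m\lambda_k^m(1-\lambda_k)\ge1/23$.

If $1/20\le\lambda_k\le1/2$, the choice $m=1$ gives at least $19/400$. If $\lambda_k>1/2$, take $m=\lfloor1/(2(1-\lambda_k))\rfloor$. Then $1/4\le m(1-\lambda_k)\le1/2$ and $\lambda_k^m\ge1/2$, so the product is at least $1/8$.

**Step 3: two simultaneous ties.** For $k\ge2$ and $l\ge k+3$, we prove that

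$$\Pr(X_k=X_l=0)\le16.3\,\delta^*.\tag{B.2}$$

Let $n_1^\pm$ count the indices of each sign with $V_j<p_k$. Let $n_2^\pm$ count those with $p_k\le V_j<p_l$, and let $n_3$ count the rest. The vector $\mathbf n=(n_1^+,n_1^-,n_2^+,n_2^-,n_3)$ is multinomial. Denote its mass function by $P$. If an integer vector $\mathbf d$ has sum zero and $|d_i|\le n_i$ in each coordinate, then

$$P(\mathbf n)^2=P(\mathbf n+\mathbf d)P(\mathbf n-\mathbf d)\prod_i\frac{(n_i+d_i)!\,(n_i-d_i)!}{(n_i!)^2}.\tag{B.3}$$

Each factor in the product is nonincreasing in $n_i$.

On the event in (B.2), we have $n_1^+-n_1^-=k-1\ge1$ and $n_2^+-n_2^-=l-k\ge3$. Divide the event into three classes.

| Class | Condition | Shift $\mathbf d_h$ | Bound $M_h$ on the product |
|---|---|---|---|
| $B_1$ | $n_3\ge1$ | $(1,0,-2,0,1)$ | $2\cdot\frac{10}3\cdot2=\frac{40}3$ |
| $B_2$ | $n_3=0,\ n_2^-\ge1$ | $(1,0,-2,1,0)$ | $2\cdot\frac52\cdot2=10$ |
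| $B_3$ | $n_3=n_2^-=0$ | $(2,1,-3,0,0)$ | $6\cdot2\cdot20=240$ |

In $B_2$, we have $n_2^+\ge4$. In $B_3$, the inequality $D_l=l-1<n$ forces $n_1^-\ge1$, and hence $n_1^+\ge2$. All shifts are therefore admissible, and the stated bounds hold.

In each class, $\mathbf n+\mathbf d_h$ has $D_k=k$, while $\mathbf n-\mathbf d_h$ has $D_l\ge l$. By (B.3) and the Cauchy–Schwarz inequality,

$$P(B_h)\le\sqrt{M_h\,\delta_l\,P(B_h+\mathbf d_h)}.$$

The three sets $B_h+\mathbf d_h$ are disjoint, as their values of $n_3$ and $n_2^-$ show. Their total probability is at most $\delta_k$. A second application of Cauchy–Schwarz gives

$$\sum_hP(B_h)\le\sqrt{(40/3+10+240)\,\delta_k\delta_l}\le16.3\,\delta^*.$$

**Step 4: steep pairs.** Since $X_k$ and $X_l$ are integers,

$$(X_k+X_l+1)_+\le(X_k)_++(X_l)_++\mathbf 1\{X_k\ge0,\ X_l\ge0\}.$$

For steep ranks, (B.1) with $m=0$ bounds each of the first two expectations by $40\delta^*/19$. By (B.2), the third is at most $(2+16.3)\delta^*$. The sum is at most $23\delta^*$, which proves (b) with $\eta=1$. □

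## Appendix C. Proof of Theorem 2.4

The lower bound is Proposition 2.2 with a unit vector $\mathbf w$.

For the upper bound, take $\mathbf w$ from Proposition 2.1 and discard the ranks with $p_k=0$, whose terms in (5) are nonpositive. Suppose that two steep ranks $k\ge2$ and $l\ge k+3$ both have positive remaining weight. Subtract the smaller remaining weight from both, and repeat. Each step exhausts a rank, so the process stops.

Let $\mathbf w''$ be the weight left on steep ranks. It is supported on rank 1 and at most three consecutive ranks. Put $\mathbf w'=\mathbf w-\mathbf w''$. By (5), a violation implies one of two events:

$$\sum_kw_k'(\tilde D_k-k+1)>0,\qquad\text{or}\qquad\tilde D_k>k-1\text{ for some }k\text{ with }w_k''>0.$$

The first event is empty if $\mathbf w'=0$. Otherwise, $\sum_kw_k'X_k$ is $23\delta^*$-buffered by Proposition 2.3. Given the $Z_j$, the expectation of a convex function of a sum of fair signs is even and convex in each coefficient. Multiplying the coefficients by $r_j\in[0,1]$ cannot increase it. Thus $\sum_kw_k'(\tilde D_k-k+1)$ is also $23\delta^*$-buffered, and the first event has probability at most $23\delta^*$.

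For the second event, we use Kahane's contraction principle (Ledoux & Talagrand, 1991, Theorem 4.4). It states that, for real $y_j$, $|r_j|\le1$ and $t\ge0$,

$$\Pr\Big(\Big|\sum_j\sigma_jr_jy_j\Big|>t\Big)\le2\Pr\Big(\Big|\sum_j\sigma_jy_j\Big|>t\Big).$$

Conditioning on the $Z_j$ and using symmetry, we get $\Pr(\tilde D_k>k-1)\le2\delta_k$. The total probability is at most $(23+4\cdot2)\delta^*=31\delta^*$.

For the last assertion, take $n=3$ and define $p_k$ by $\binom3k(p_k/2)^k=\delta$, with $\delta\to0$ and $p_0=0$. Then $\delta^*\le\delta$ and $p_{k-1}/p_k\to0$. Let $C_k$ be the event that exactly $k$ of the $V_j$ lie below $p_3$, all of them in $[p_{k-1},p_k)$ and with positive sign. The events $C_1,C_2,C_3$ are disjoint, and each has probability $(1+o(1))\delta$. On each of them,

$$3X_1+X_2+2X_3=1.\tag{C.1}$$

Proposition 2.2 gives $R(\mathbf p)\ge(3+o(1))\delta$. □

## Appendix D. Proof of Proposition 2.5

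For a bounded variable $W$, the integral $\int_{\mathbb R}e^{sy-\Lambda_W(s)}ds$ is finite exactly when $\operatorname{ess\,inf}W<y<\operatorname{ess\,sup}W$. For such $y$, define

$$\Pi_W(y)=\frac{\int_{-\infty}^0e^{sy-\Lambda_W(s)}\,ds}{\int_{-\infty}^\infty e^{sy-\Lambda_W(s)}\,ds}.$$

**Step 1: a mixture representation.** Suppose that $0<\Pr(S>x)<1$. Let $H(s)$ be the probability of $\{S>x\}$ under the tilted law with density $e^{sS-\Lambda_S(s)}$. Then $H(-\infty)=0$, $H(\infty)=1$, and

$$H'(s)=\sum_j\operatorname{Cov}_s(Y_j,\mathbf 1\{S>x\}).$$

With $Y_j'$ tilted in the same way, the $j$th covariance equals $\mathbb E_s[(Y_j-Y_j')\mathbf 1\{S>x\}]$. The part on which also $S-Y_j+Y_j'>x$ vanishes by exchanging $Y_j$ and $Y_j'$. Hence

$$H'(s)=\sum_j\mathbb E\Big[(Y_j-Y_j')\,\mathbf 1\{S-Y_j+Y_j'\le x<S\}\,e^{sS_j-\Lambda_{S_j}(s)}\Big].$$

On the indicated event, $Y_j>Y_j'$ and $x-1<S_j\le x+1$. Integrate this identity over $\mathbb R$ and over $(-\infty,0]$. By Tonelli's theorem, $\Pr(S>x)=H(0)$ is an average of values $\Pi_{S_j}(y)$ with $x-1<y\le x+1$.

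**Step 2: normal comparison.** Let $W=S_j$ and $\Lambda=\Lambda_W$, and let $\Pi_W(y)$ be defined. We show that

$$y\ge T(W)+1\ \Rightarrow\ \Pi_W(y)\le\delta,\qquad y<T(W)-2\ \Rightarrow\ \Pi_W(y)>\delta.\tag{D.1}$$

Each summand has range at most 2, so $|\Lambda'''|\le2\Lambda''$. For $t$ strictly between the endpoints of the support, let $\tau$ solve $\Lambda'(\tau)=t$. Put

$$K(s)=\Lambda(s)-\Lambda(\tau)-t(s-\tau),\qquad\rho(s)=\operatorname{sgn}(s-\tau)\sqrt{2K(s)}.$$

The function $\rho$ is a smooth increasing bijection of $\mathbb R$, and $\rho'(\tau)^2=K''(\tau)$. Moreover,

$$T(W)\le t\iff\rho(0)\le-z.\tag{D.2}$$

Both sides say that $st-\Lambda(s)\ge z^2/2$ for some $s>0$. Here we use that the ratio defining $T(W)$ tends to infinity at zero and to $\operatorname{ess\,sup}W>t$ at infinity.

Fix $s\ne\tau$ and let $d=|K'(s)|$. For $\xi\in[0,d]$, let $v(\xi)$ be the value of $K''$ at the point between $\tau$ and $s$ where $|K'|=\xi$. Then $v$ is 2-Lipschitz and $K(s)=\int_0^d\xi\,d\xi/v(\xi)$. Thus $\rho'(s)^2=d^2/(2K(s))$ is the harmonic mean of $v$ under the density $2\xi/d^2$. It lies between the minimum and the arithmetic mean, so

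$$v(d)-2d\le\rho'(s)^2\le v(d)+2d/3.$$

Since $\rho''(s)/\rho'(s)=(v(d)-\rho'(s)^2)/K'(s)$, we obtain

$$|\rho''/\rho'|\le2\ \text{ everywhere},\qquad\rho''/\rho'\le2/3\ \text{ on }(-\infty,\tau).\tag{D.3}$$

For $s>\tau$, we also have

$$\rho'(s)^2\le\max v\le\rho'(\tau)^2e^{2(s-\tau)}.\tag{D.4}$$

The probability density $\Phi'(\rho(s))\rho'(s)$ gives mass $\Phi(\rho(0))$ to the negative half-line. It is proportional to $e^{sy-\Lambda(s)}\omega(s)$, where $\omega(s)=e^{s(t-y)}\rho'(s)$.

If $y\ge T(W)+1$, take $t=y-1$, which lies in $[\mathbb EW,\operatorname{ess\,sup}W)$. By (D.2), $\rho(0)\le-z$ and $\tau>0$. By (D.3) and (D.4), $\omega\ge\omega(0)$ on the negative half-line and $\omega\le\omega(0)$ on the positive one. Reweighting by $\omega$ therefore cannot decrease the mass of the negative half-line, and $\Pi_W(y)\le\Phi(\rho(0))\le\delta$.

If $y<T(W)-2$, take $t=y+2<\operatorname{ess\,sup}W$. Now $\omega$ is nondecreasing by (D.3). Hence $\Pi_W(y)\ge\Phi(\rho(0))>\delta$ by (D.2). This proves (D.1).

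**Step 3: conclusion.** In case (a), we have $x>\mathbb ES$, so $\Pr(S>x)<1$. In case (b), we have $x<\operatorname{ess\,sup}S$, so $\Pr(S>x)>0$. If the probability is 0 in (a) or 1 in (b), the claim is immediate. Otherwise, it follows from Step 1 and (D.1). □

## Appendix E. Proof of Theorem 2.6

Let $N_k^+=\#\{j:V_j<p_k,\ \sigma_j=1\}$ and $E_k=\{N_k^+\ge k\}$. Since $\tilde D_k\le N_k^+$, inequality (5) shows that a violation implies either $E=\bigcup_{k\le m}E_k$ or

$$\sum_{k>m}w_k\tilde D_k>\sum_{k>m}w_k(k-1).\tag{E.1}$$

The variables equal to $V_j/2$ when $\sigma_j=1$, and to $1-V_j/2$ otherwise, are independent and uniform. Hence $\Pr(E)=\kappa_m(\mathbf p/2)$. Also, $E$ implies $N_k\ge k$ for some $k\le m$. Given the $Z_j$, a violation has probability at most $1/2$, because $\beta\ge0$. The probability that a violation occurs together with $E$ is therefore at most the minimum in (6).

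It remains to bound the probability of (E.1) by $\gamma=\max_{k>m}\gamma_k(p_k)$. By symmetry, we may assume that $\gamma<1/2$. We may also normalize so that $\sum_{k>m}w_k=1$, since the event is empty if this sum is zero.

Take any $\delta\in(\gamma,1/2)$. Let $W_k$ be the analogue of $D_k$ built from $n+1$ independent pairs $(\sigma_j,V_j)$, with the same pairs for all $k$. Then $\Lambda_{W_k}=L_{p_k}$, and the definition of $\gamma_k$ gives $T(W_k)\le k-3$ for $k>m$.

Apply Proposition 2.5 to $Y_j=\sigma_jr_j\sum_{k>m}w_kI_{jk}$. Replacing $r_j$ by 1 cannot decrease $\mathbb Ee^{sY_j}=\mathbb E\cosh(sY_j)$. Consequently,

$$T(S_j)\le T\Big(\sum_{k>m}w_kW_k\Big)\le\sum_{k>m}w_k(k-1)-2.$$

Part (a) bounds the probability of (E.1) by $\delta$. Letting $\delta\downarrow\gamma$ proves (6).

For (7), let $\delta=\Pr(D(p)\ge k-5)\le1/2$. The cases $p=0$ and $\delta=1/2$ are immediate. Otherwise $0<\delta<1/2$, and Proposition 2.5(b) with $x=k-6$ gives $T(W)\le k-3$, where $\Lambda_W=L_p$. Since $k-3<n+1=\operatorname{ess\,sup}W$, some $s>0$ satisfies $s(k-3)-L_p(s)\ge z^2/2$. Thus $\gamma_k(p)\le\delta$. □

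## Appendix F. Proof of Proposition 3.1

Assume that $\varepsilon\le1/2$, so that $np_k\le k$ as in Section 1.3. We use the notation $N_k^+$ and $E_k$ from Appendix E.

**Step 1: large ranks.** For $k\le i<n$,

$$\frac{\Pr(N_k=i+1)}{\Pr(N_k=i)}=\frac{(n-i)p_k}{(i+1)(1-p_k)}\le\frac{k}{i+1}.$$

Hence $\Pr(N_k=i)\le\varepsilon\,k!\,k^{i-k}/i!$ for $i\ge k$. By Markov's inequality applied to $2^{N_k^+}$, we have $\Pr(E_k\mid N_k=i)\le2^{-k}(3/2)^i$. Summing over $i$ and using $k!\le e\sqrt k\,(k/e)^k$ gives

$$\Pr(E_k)\le\varepsilon\,e\sqrt k\,(\sqrt e/2)^k.$$

Thus $\sum_{k>M}\Pr(E_k)\le\tau_M\varepsilon$, where $\tau_M$ depends only on $M$ and tends to zero.

**Step 2: small ranks.** Fix $M\ge3$ and let $m=\min\{M,n\}$. We use

$$\binom nkp^k(1-np)\le\Pr(\operatorname{Bin}(n,p)\ge k)\le\binom nkp^k,\qquad(n/k)^k\le\binom nk\le n^k.$$

For small $\varepsilon$ and $k\le m$, these give $\varepsilon^{1/k}\le np_k\le k(2\varepsilon)^{1/k}$. Therefore $p_{k-1}/p_k\to0$ and $\binom nkp_k^k=(1+o(1))\varepsilon$, uniformly in $n$, where $p_0=0$.

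Let $C_k$ be the event that exactly $k$ of the $V_j$ lie below $p_m$, all of them in $[p_{k-1},p_k)$ and with positive sign. These events are disjoint, and

$$\Pr(C_k)=\binom nk\Big(\frac{p_k-p_{k-1}}2\Big)^k(1-p_m)^{n-k}=(2^{-k}+o(1))\varepsilon.$$

Since $C_k\subseteq E_k$ and $\Pr(E_k)\le\binom nk(p_k/2)^k$, we have $\Pr(E_k\setminus C_k)=o(\varepsilon)$.

**Step 3: the constant.** Identity (C.1) holds on $C_1$, $C_2$ and $C_3$. Proposition 2.2 gives $R\ge(7/8+o(1))\varepsilon$.

Conversely, outside $\bigcup_{k>m}E_k$, a violation implies

$$\sum_{i\le m}w_i(N_i^+-i+1)>0,\tag{F.1}$$

and hence some $E_k$ with $k\le m$. Put $\phi_i=\sum_{i<l\le m}w_l$ and $\Sigma=\sum_{i=1}^{m-1}\phi_i$. On $C_k$, inequality (F.1) reads $k\phi_{k-1}>\Sigma$. If this held for $k=2$, for $k=3$ and for some $k\ge4$, we would have

$$\Sigma\ge\phi_1+\phi_2+(k-3)\phi_{k-1}>\big(\tfrac12+\tfrac13+\tfrac14\big)\Sigma,$$

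which is impossible. The set of $k$ for which it holds therefore lies in $\{1,2,3\}$ or omits 2 or 3. In either case, the sum of $2^{-k}$ over this set is at most $7/8$. Hence $R\le(7/8+\tau_M+o(1))\varepsilon$, uniformly in $n$. Now let $M\to\infty$.

Finally, fix $n$ and take $m=n$. Without the sign condition, the events $C_k$ remain disjoint and each has probability $(1+o(1))\varepsilon$. Together with the union bound, this gives $\kappa_n=(n+o(1))\varepsilon$. □

## Appendix G. Proof of Theorem 4.1

Let $4\le k\le n$. The ratio in (9) tends to $-\infty$ as $s\to0$. It is positive for large $s$ and tends to zero as $s\to\infty$. Its maximum is therefore attained and positive, and it is nondecreasing in $k$. Rearranging shows that, for $p\in[0,1]$,

$$p\le p_k^\delta\iff L_p(s)+z^2/2\le s(k-3)\text{ for some }s>0\iff\gamma_k(p)\le\delta.\tag{G.1}$$

For the second equivalence, note that the supremum defining $\gamma_k(p)$ is attained when $p>0$. Theorem 2.6 with $m=\min\{3,n\}$ now shows that $\mathbf p^\delta$ is $\delta$-safe.

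Let $\mathbf p$ be $\delta$-safe and let $6\le k\le n$. By (7) and the lower bound in Theorem 2.4,

$$\gamma_k(p_{k-5})\le\Pr(D(p_{k-5})\ge k-5)\le\delta.$$

Thus $p_{k-5}\le p_k^\delta$ by (G.1).

Take an optimal assignment for $\beta(\mathbf x,\mathbf p^\delta)$. Ranks 1 to 5 contribute at most $5\max_jc_j$. Move every other coefficient from its rank $k$ to rank $k-5$ of $\mathbf p$. Its quantile does not decrease. The resulting partial assignment extends to a full one with nonnegative additional terms, so its value is at most $\beta(\mathbf x,\mathbf p)$. □

## Appendix H. Proof of Theorem 4.3

For $1\le i\le N$, let $P_{ji}=1-F_j(Z_j^{[i]})$ and $\bar P_i=n^{-1}\sum_jP_{ji}$. Each $P_{ji}$ is the sum of the first $i$ of $N+1$ uniform spacings, and the spacing vectors are independent across $j$. Their average is exchangeable. Therefore $M_i=(N+1)\bar P_i/i$ is a reverse martingale in $i$.

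The variable $P_{j1}$ has the $\operatorname{Beta}(1,N)$ law, so $\mathbb E((N+1)P_{j1})^r\le r!$ for all integers $r\ge0$. Hence $\mathbb Ee^{\lambda nM_1}\le(1-\lambda)^{-n}$ for $0<\lambda<1$. Doob's inequality with $\lambda=\eta/(1+\eta)$ gives

$$\Pr\big(\max_iM_i>1+\eta\big)\le e^{-n\eta}(1+\eta)^n=\alpha.$$

Fix a sample outside this event. For a new observation,

$$\frac1n\sum_j\Pr(Z_j>u_{jk})\le p_{k-1}^\delta\qquad\text{for every }k.\tag{H.1}$$

The cases $i_k=0$ and $i_k=N+1$ of (H.1) are immediate.

Now fix any $\mathbf x$ and apply Proposition 2.1 to the estimated table. Ranks $k\le4$ have $I_{jk}=0$ and can be discarded. If no weight remains, a violation is impossible. Otherwise, normalize so that $\sum_{k\ge5}w_k=1$.

Let $\hat D_k=\sum_j\sigma_jI_{jk}$. By (H.1) and concavity of the logarithm, $\Lambda_{\hat D_k}\le L_{p_{k-1}^\delta}$. Thus $T(\hat D_k)\le k-4$ for $k\ge5$ by (G.1).

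Take $Y_j=\sigma_jr_j\sum_{k\ge5}w_kI_{jk}$ in Proposition 2.5. Since $Y_j'\le1$,

$$T(S_j)\le T(S)+1\le\sum_{k\ge5}w_kT(\hat D_k)+1\le\sum_{k\ge5}w_k(k-1)-2.$$

By part (a) of that proposition and (5), the violation probability is at most $\delta$. The excluded event does not depend on $\mathbf x$, so the conclusion holds for all solutions simultaneously. □
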